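# Sharp Converse Bounds for Duplicate-Predictor Alignment in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Marchand (2023) align the joint distributions of features and labels by training a duplicate of the predictor as a critic. They assume that its loss attains the supremum in the Kantorovich–Rubinstein formula. We ask how much alignment such a critic guarantees without this assumption. For regression in $\mathbb R^k$ with the Euclidean loss, the one-sided objective can vanish on different distributions. Its two-sided version controls the joint Wasserstein distance with the optimal exponent $1/(k+1)$, whatever the dimension of the features. We determine the worst case, up to constants depending only on $k$, as a function of the objective value, the ideal joint error and the critic's Lipschitz constant. We then characterize the bounded continuous losses that yield a valid critic. For cross-entropy, the one-sided objective is equivalent to the Wasserstein distance up to absolute constants.

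## 1 INTRODUCTION

Many methods for Domain Adaptation (DA) learn a representation on which the source and target have similar joint distributions of features and labels. The usual justification is that the joint Wasserstein distance $W$ bounds the difference between the target and source risks of every Lipschitz predictor.

The multi-source algorithm IMDA (Chen and Marchand, 2023) uses this inequality in the opposite direction. It trains a **duplicate predictor** to maximize the risk difference and treats the result as $W$. This saves memory, since no domain discriminators are needed. It rests on the assumption that the loss of some predictor is an optimal Kantorovich potential.

At a fixed feature vector, however, a potential can be any Lipschitz function of the label, whereas a predictor chooses just one output. This leads to our question: *if no Lipschitz predictor has very different risks on two domains, how close must their joint distributions be?* Our contributions are as follows.

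**Sharp Converse Bound** Consider bounded labels in $\mathbb R^k$ and the Euclidean loss. Suppose that the absolute risk difference is at most $\gamma$ for all 1-Lipschitz predictors, and that the ideal joint error is at most $R$. The largest possible $W$, over all feature spaces, has order
$$\gamma+\min\big\{R,\ (R^{k-1}\gamma)^{1/(k+1)}\big\}.$$
Without the absolute value, as in IMDA, the worst case has order $\gamma+R$.

**Effect of the Critic's Capacity** We also find the sharp order when the critic is $(1+s)$-Lipschitz, for every $s\in[0,1]$. To guarantee that $W$ is a small fraction of $R$, an exact duplicate needs a risk difference of order $R^2$. With twice the Lipschitz constant, order $R/\log(1/R)$ suffices.

**Choice of the Loss** We give a necessary and sufficient condition on the loss for a converse bound. Symmetric noise-tolerant losses fail it. Cross-entropy recovers $W$ within absolute constants, for any number of classes.

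## 2 RELATED WORK

**Discrepancies in DA** Distances defined by a hypothesis class go back to Ben-David et al. (2010) and Mansour et al. (2009). The largest absolute risk difference is the $\mathcal Y$-discrepancy of Mohri and Muñoz Medina (2012). Joint Wasserstein alignment was introduced by Courty et al. (2017). Adlam et al. (2019), Vayer and Gribonval (2023) and Chen and Marchand (2023) bound discrepancies from above by Wasserstein distances. We study the reverse inequality.

**Upper Bounds on the Wasserstein Distance** The closest result in DA is that of Andéol et al. (2023). They bound $W$ by the supervised losses plus a distance between pseudo-labeled distributions, and our Theorem 4.1 uses their triangle-inequality argument. Such bounds do not vanish when labels are noisy. Theorem 4.2 removes this floor.

Hölder bounds by kernel distances are studied by Vayer and Gribonval (2023) and Modeste and Dombry (2024). For bounded kernels and arbitrary distributions on a ball of $\mathbb R^d$, the exponent cannot exceed $2/d$ (Vayer and Gribonval, 2023). For the duplicate predictor, neither our exponent nor our constant depends on the feature space. We know of no earlier bound of this kind for the $\mathcal Y$-discrepancy.

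**Techniques** Smoothing a potential and inverting a convolution is standard, and it suffices when there are no features. To include features without discretizing them, we use quantile couplings to build *random Lipschitz predictors*. Our lower bound uses the parametrization of monotone maps by Minty (1962), in the manner of Alberti and Ambrosio (1999). The density argument in Theorem 5.1 parallels that for universal kernels (Micchelli et al., 2006).

## 3 PROBLEM SETUP

**Basic Notations** The feature space $(\mathcal X,\rho)$ and the label space $(\mathcal Y,\rho_y)$ are Polish metric spaces. The target $\mathcal T$ and the source $\mathcal S$ are distributions on $\mathcal X\times\mathcal Y$ with finite first moments. We write $W$ for their 1-Wasserstein distance under the metric $\rho+\rho_y$, and $W_X$ for that between their feature marginals.

In multi-source DA, $\mathcal X$ is the representation space and $\mathcal S$ is the weighted mixture of sources. Our upper bounds hold for all pairs of distributions. They therefore apply simultaneously to all representations, domain weights and empirical samples.

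Predictors take values in a product of open intervals $\Theta\subseteq\mathbb R^m$, with the Euclidean norm $|\cdot|$. For a loss $\ell:\Theta\times\mathcal Y\to\mathbb R$, the target **risk** is $R_{\mathcal T}(h)=\mathbb E_{\mathcal T}\,\ell(h(X),Y)$, and $R_{\mathcal S}$ is defined likewise. For $s\in[0,1]$, let $\mathcal H_s$ be the set of all $(1+s)$-Lipschitz maps $\mathcal X\to\Theta$. Other Lipschitz constants can be absorbed into $\rho$. Define
$$D^+=\sup_{h\in\mathcal H_0}\big[R_{\mathcal T}(h)-R_{\mathcal S}(h)\big],\qquad D_s=\sup_{h\in\mathcal H_s}\big|R_{\mathcal T}(h)-R_{\mathcal S}(h)\big|,$$
$$R^*=\inf_{h\in\mathcal H_0}\big[R_{\mathcal T}(h)+R_{\mathcal S}(h)\big].$$
The **one-sided objective** $D^+$ is the IMDA critic objective over the full Lipschitz class, so the attainment assumption says that $D^+=W$. The **two-sided objective** $D_s$ needs one critic for each sign. Finally, $R^*$ is the **ideal joint error** on the given representation.

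**Assumption 1 (Regression).** $\Theta=\mathcal Y=\mathbb R^k$, and both $\ell$ and $\rho_y$ are the Euclidean distance.

This loss meets the conditions of Chen and Marchand (2023), and $D^+\le D_0\le W$. Under Assumption 1, $c$ and $C$ denote positive constants that depend only on $k$ and may change between lines.

## 4 CONVERSE BOUNDS FOR REGRESSION

### 4.1 One-Sided Objective

**Theorem 4.1.** *Under Assumption 1,*
$$W_X\le D^+\qquad\text{and}\qquad W\le 2D^++R^*.$$
*For all $\gamma,R\ge0$, there is a pair with $\mathcal X=\mathbb R$, $D^+=\gamma$, $R^*=R$ and $W=2\gamma+R$.*

Taking $\gamma=0$ shows that the attainment assumption can fail by the whole ideal joint error. The proof is in Appendix C.1.

**Pseudo Labels** For $h\in\mathcal H_0$, let $\mathcal T_h$ be the law of $(X,h(X))$ under $\mathcal T$. Since $h$ has zero risk on $\mathcal T_h$, the pair $(\mathcal T_h,\mathcal S)$ satisfies
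$$\max\{D^+,R_{\mathcal S}(h)\}\le W\le 2D^++R_{\mathcal S}(h).$$
In the unsupervised setting, adding the source risk thus makes the objective equivalent to $W$.

### 4.2 Two-Sided Objective

For $R>0$ and $s\in[0,1]$, put
$$\Lambda=\frac{\log_2(2+s/R)}{R+s}.$$

**Theorem 4.2.** *Suppose that Assumption 1 holds and that the labels lie in the unit ball under both distributions. Let $R\in(0,2]$ satisfy $R^*\le R$. Then, on every feature space and for every $s\in[0,1]$,*
$$W\le 2D_s+C\min\Big\{R,\ \big(R^k\Lambda D_s\big)^{1/(k+1)}\Big\}.$$
*In particular, $W\le 2D_0+CD_0^{1/(k+1)}$.*

The last statement follows because $R=2$ is always admissible. Hence $D_0$ is a metric on such distributions and has the same convergent sequences as $W$. The next theorem shows that the bound is sharp in all parameters at once, including the logarithm.

**Theorem 4.3.** *Under Assumption 1, let $s\in[0,1]$, $\gamma\in(0,1]$ and $R\in(0,2]$. There is a pair with $\mathcal X=[0,1]^k$ and labels in the unit ball such that $D_s\le\gamma$, $R^*\le R$ and*
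$$W\ge c\Big(\gamma+\min\Big\{R,\ \big(R^k\Lambda\gamma\big)^{1/(k+1)}\Big\}\Big).$$

The proofs are in Appendices C.2 and C.3.

**Cost of an Exact Duplicate** Suppose that we want to guarantee $W\le\eta R$ for a small $\eta$. By the two theorems, the largest tolerable value of $D_s$ has order $\eta^{k+1}R/\Lambda$, that is,
$$\eta^{k+1}R^2\quad(s=0),\qquad\qquad \frac{\eta^{k+1}R}{\log(2+1/R)}\quad(s=1).$$
A predictor may need its whole Lipschitz budget to follow the regression function. An exact duplicate then has no budget left to probe the noise around that function. The nonlinear term in Theorem 4.3 comes from this situation. The two domains there have the same feature marginal, the same regression function and the same distribution of residuals.

## 5 CONVERSE BOUNDS FOR OTHER LOSSES

### 5.1 Characterization of Valid Losses

**Assumption 2.** $\mathcal X$ has diameter at most 1, $\mathcal Y$ is compact, $\Theta$ is bounded, and $\ell$ is bounded and continuous.

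**Definition 5.1.** The loss is *degenerate* if there is a nonzero finite signed measure $\sigma$ on $\mathcal Y$ such that $t\mapsto\int\ell(t,y)\,\sigma(dy)$ is constant on $\Theta$.

**Theorem 5.1.** *Suppose that Assumption 2 holds.*

*(a) If $\ell$ is degenerate and $\mathcal X$ has at least two points, there are $\mathcal T\ne\mathcal S$ on which every predictor has equal risks.*

*(b) If $\ell$ is not degenerate, then for every $\eta>0$ there is a finite $C_\eta$, independent of $\mathcal X$, $\mathcal T$ and $\mathcal S$, such that $W\le\eta+C_\eta D_0$. If $\mathcal Y$ is finite, this also holds with $\eta=0$.*

When $\sigma$ is counting measure, degeneracy is the symmetry condition that makes a loss tolerant to label noise (Ghosh et al., 2017). One example is the $\ell_1$ distance between predicted probabilities and one-hot labels, although it is a metric. Another is the absolute loss with $\mathcal Y=[0,1]$ and $\Theta=(0,1)$, where one takes $\sigma=\delta_0+\delta_1$. So it matters in Section 4 that predictions may leave the range of the labels. The proof is in Appendix D.1.

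### 5.2 Cross-Entropy

The experiments of Chen and Marchand (2023) use cross-entropy, which is not a metric. Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$ and $\rho_y(y,y')=\mathbf 1\{y\ne y'\}$, and let
$$\ell(t,y)=\log\textstyle\sum_j e^{t_j}-t_y.$$
Let $D^+_{\rm ce}$ be the supremum of $R_{\mathcal T}(h)-R_{\mathcal S}(h)$ over all $h:\mathcal X\to[-1,1]^K$ whose coordinates are 1-Lipschitz.

**Theorem 5.2.** *If $\mathcal X$ has diameter at most 1, then $\tfrac12D^+_{\rm ce}\le W\le 9D^+_{\rm ce}$.*

For this loss, the attainment assumption holds up to absolute constants, with a single critic and arbitrary label noise. The proof is in Appendix D.2.

## 6 DISCUSSION AND CONCLUSION

**Limitation** The upper bounds use the supremum over all Lipschitz predictors, which a trained network may not reach. We have not optimized the dependence of the constants on $k$. The negative results concern alignment only: the risk bound $R_{\mathcal T}(h)\le R_{\mathcal S}(h)+D^+$ holds for every $h\in\mathcal H_0$ by definition.

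A duplicate predictor can therefore control the joint Wasserstein distance at no cost in the feature dimension. With cross-entropy, one duplicate is enough. With the Euclidean loss, both signs of the risk difference are needed, and a larger Lipschitz constant helps substantially when the label noise is small.

## A DEFINITIONS

Throughout, $\mu=\mathcal T-\mathcal S$. We write $\delta_z$ for a point mass, $e_i$ for a coordinate vector and $\|\cdot\|$ for the operator norm. Fix an even smooth probability density $\varphi$ with compact support in the open unit ball of $\mathbb R^k$, and put $\varphi_\epsilon=\epsilon^{-k}\varphi(\cdot/\epsilon)$. Convolutions never act on the feature variable. We use two standard facts.

**Kantorovich–Rubinstein Duality** (Villani, 2009). $W=\sup_f\int f\,d\mu$, where $f$ ranges over the 1-Lipschitz functions on $\mathcal X\times\mathcal Y$. The analogous formula holds for $W_X$.

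**Area Formula** (Evans and Gariepy, 1992). An injective Lipschitz map $\Phi:[0,1]^k\to\mathbb R^k$ is differentiable almost everywhere, and $\int_E|\det\nabla\Phi|=\operatorname{vol}\Phi(E)$ for measurable $E$.

## B TECHNICAL LEMMAS

**Lemma B.1 (Random predictors).** *Let $w:\Theta\to(0,\infty)$ be continuous and integrable, let $\kappa>0$, and fix a coordinate $i$. Let $A:\mathcal X\times\Theta\to\mathbb R$ be $C^1$ in $t$ and tend to zero at both ends of each line of $\Theta$ parallel to $e_i$. Suppose that*
$$|\partial_iA(x,t)|\le\tfrac12w(t),\qquad |A(x,t)-A(x',t)|\le\tfrac\kappa2w(t)\rho(x,x').$$
*Let $g$ be such that $g+q\in\mathcal H_s$ for every $\kappa$-Lipschitz $q:\mathcal X\to\Theta$. If $\ell(g(x)+t,y)w(t)$ is integrable under $dt\otimes(\mathcal T+\mathcal S)$, then*
$$\Big|\int\!\!\int_\Theta\ell(g(x)+t,y)\,\partial_iA(x,t)\,dt\,d\mu(x,y)\Big|\le2\|w\|_1D_s.$$

*Proof.* We construct a random $\kappa$-Lipschitz map $q$ such that, for each $x$, the point $q(x)$ has density $(w+\partial_iA(x,\cdot))/\|w\|_1$.

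On almost every line parallel to $e_i$, the integral $M$ of $w$ is finite. Draw such a line with density proportional to $M$, and identify it with an interval $(a,b)$. On this line, put
$$G_x(t)=\int_a^tw+A(x,t).$$
Since $G_x'\ge w/2$, each $G_x$ is an increasing $C^1$ bijection from $(a,b)$ onto $(0,M)$. Draw $\zeta$ uniformly from $(0,M)$ and set $q(x)=G_x^{-1}(\zeta)$. Then $q(x)$ has the required density.

Fix $x,x'$. For $\lambda\in[0,1]$, the function $G^\lambda=(1-\lambda)G_x+\lambda G_{x'}$ is a bijection of the same kind. Let $q_\lambda=(G^\lambda)^{-1}(\zeta)$. The implicit function theorem gives
$$\Big|\frac{dq_\lambda}{d\lambda}\Big|=\frac{|A(x',q_\lambda)-A(x,q_\lambda)|}{(G^\lambda)'(q_\lambda)}\le\kappa\rho(x,x').$$
So $q$ is $\kappa$-Lipschitz.

Let $q^0$ be a random constant map with density $w/\|w\|_1$. Both $g+q$ and $g+q^0$ have absolute risk difference at most $D_s$. Take expectations of their risk differences, subtract, and apply Fubini's theorem. ∎

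**Lemma B.2 (Inverting the Euclidean loss).** *There is a smooth $\Gamma:\mathbb R^k\to\mathbb R^k$ such that*
$$|\Gamma(t)|+\|\nabla\Gamma(t)\|\le C(1+|t|)^{-k-2},\qquad \varphi(z)=\int|z-t|\operatorname{div}\Gamma(t)\,dt.$$

*Proof.* By rotation and scaling, there is $a_k>0$ for which the classical identity
$$|z|=a_k\int\big(1-\cos\langle\xi,z\rangle\big)|\xi|^{-k-1}d\xi\tag{1}$$
holds. With the convention $\hat f(\xi)=\int e^{-\mathrm i\langle\xi,t\rangle}f(t)\,dt$, define the real vector field $\Gamma$ by
$$\hat\Gamma(\xi)=\frac{\mathrm i\,\xi\,|\xi|^{k-1}\hat\varphi(\xi)}{(2\pi)^ka_k}.$$

For $k=1$, $\Gamma$ is a multiple of $\varphi'$ and has compact support. For $k\ge2$, split $\hat\Gamma$ smoothly into a Schwartz function and dyadic pieces supported where $|\xi|\asymp2^{-j}$, $j\ge0$. The factor $\xi|\xi|^{k-1}$ is homogeneous of degree $k$. Rescaling and integration by parts therefore bound the inverse transform of the $j$th piece, and its gradient, by $C2^{-2kj}(1+2^{-j}|t|)^{-2k-1}$. These bounds sum to at most $C(1+|t|)^{-2k}$, and $2k\ge k+2$.

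The transform of $\operatorname{div}\Gamma$ is $-|\xi|^{k+1}\hat\varphi(\xi)/((2\pi)^ka_k)$, which vanishes at zero. Also $\int|z-t|\,|\operatorname{div}\Gamma(t)|\,dt<\infty$. Hence (1) and Fubini's theorem give
$$\int|z-t|\operatorname{div}\Gamma(t)\,dt=(2\pi)^{-k}\operatorname{Re}\int e^{\mathrm i\langle\xi,z\rangle}\hat\varphi(\xi)\,d\xi=\varphi(z).\qquad∎$$

**Lemma B.3 (Test functions near a graph).** *Under Assumption 1, let $0<\kappa\le1+s$ and let $g:\mathcal X\to\mathbb R^k$ be $(1+s-\kappa)$-Lipschitz. Let $F:\mathcal X\times\mathbb R^k\to\mathbb R$ be 1-Lipschitz, with $F(x,z)=0$ for $|z|\ge r$. Then, for $0<\epsilon\le r$,*
$$\Big|\int(F*\varphi_\epsilon)(x,y-g(x))\,d\mu\Big|\le C\Big(\frac r\epsilon\Big)^k\frac{D_s}\kappa.$$

*Proof.* Put $\Gamma_\epsilon=\epsilon^{-k}\Gamma(\cdot/\epsilon)$ and $A=\epsilon^{-k}\,\Gamma_\epsilon*F$. Rescaling Lemma B.2 gives $\varphi_\epsilon=\epsilon^{-k}\,|\cdot|*\operatorname{div}(\Gamma_\epsilon)$. Consequently,
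$$(F*\varphi_\epsilon)(x,y-g(x))=\sum_{i=1}^k\int|g(x)+t-y|\,\partial_iA_i(x,t)\,dt.$$
Both $|\partial_iA_i(x,t)|$ and the Lipschitz constant of $A_i(\cdot,t)$ are at most
$$\epsilon^{-k}\int_{|z|\le r}|\Gamma_\epsilon(t-z)|\,dz\le C_0\,\epsilon^{-k}(1+|t|/r)^{-k-2}.$$
Indeed, the integral is always at most $\|\Gamma\|_1$, and for $|t|>2r$ it is at most $Cr^k\epsilon^2|t|^{-k-2}$. Moreover, $A(x,t)\to0$ as $|t|\to\infty$.

Since $\kappa\le2$, Lemma B.1 applies to each $A_i$ with
$$w(t)=4C_0\,\kappa^{-1}\epsilon^{-k}(1+|t|/r)^{-k-2}.$$
This weight has a finite first moment, and $\|w\|_1\le C(r/\epsilon)^k/\kappa$. ∎

**Lemma B.4 (Rigidity near the identity).** *Let $h:[0,1]^k\to\mathbb R^k$ be $(1+s)$-Lipschitz, and put $u(x)=h(x)-x$. For every $r>0$,*
$$\int_{\{|u|\le r\}}\|\nabla u\|\,dx\le C(r+s).$$

*Proof.* The map $v(x)=(1+s)x-h(x)$ satisfies $\langle v(x)-v(x'),x-x'\rangle\ge0$. Thus $\Phi(x)=x+v(x)/(r+s)$ satisfies
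$$|\Phi(x)-\Phi(x')|^2\ge|x-x'|^2+\frac{|v(x)-v(x')|^2}{(r+s)^2}.$$
So $\Phi$ is injective. All singular values of $\nabla\Phi$ are at least 1, and the largest is at least $\|\nabla v\|/(r+s)$. Hence $|\det\nabla\Phi|\ge\|\nabla v\|/(r+s)$ almost everywhere.

On $E=\{|u|\le r\}$ we have $|v|=|sx-u|\le\sqrt k\,(r+s)$. Therefore $\Phi(E)$ lies in the ball of radius $2\sqrt k$, and the area formula gives $\int_E\|\nabla v\|\le C(r+s)$. Finally, $\|\nabla u\|\le\|\nabla v\|+s$. ∎

**Lemma B.5 (Oscillating profile).** *For every integer $N\ge1$, there is a smooth even function $b$ supported in $\{1\le|z|\le5\}$ such that*
$$\int b=0,\quad\|b\|_1\le\tfrac12,\quad\|b\|_2^2\ge c,\quad|b|\le C,\quad|\nabla b|\le CN,$$
*and $U=|\cdot|*b$ satisfies $|\nabla U(u)|\le CN^{-k}\min\{|u|,|u|^{-2}\}$.*

*Proof.* Let $\beta=\partial_1^{k+2}\varphi$ and $V=|\cdot|*\beta$. The function $V$ is smooth. Moving the derivatives onto $|\cdot|$ when $|u|\ge2$ shows that
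$$|\nabla V(u)|\le C(1+|u|)^{-k-2},\qquad\|\nabla^2V(u)\|\le C(1+|u|)^{-k-3}.$$
Take a maximal $(2/N)$-separated subset of the unit ball centered at $3e_1$, and let $P$ be its union with its negative. Then $cN^k\le|P|\le CN^k$. Define
$$b(z)=c_0\sum_{p\in P}\beta(N(z-p)).$$
The summands have disjoint supports. For a small $c_0$ depending only on $k$, the stated properties of $b$ follow.

We have $U(u)=c_0N^{-k-1}\sum_pV(N(u-p))$, so
$$|\nabla U(u)|\le CN^{-k}\sum_{p\in P}(1+N|u-p|)^{-k-2}.$$
By separation, the sum is at most $C$. For $|u|\ge8$, it is at most $CN^k(N|u|)^{-k-2}\le C|u|^{-2}$. For $|u|\le1$, every $p$ has $|u-p|\ge1$, which gives $\|\nabla^2U(u)\|\le CN^{-k-2}$. Since $U$ is even, $\nabla U(0)=0$. Thus $|\nabla U(u)|\le CN^{-k}|u|$ on the unit ball. ∎

## C MISSING PROOFS IN SECTION 4

### C.1 Proof of Theorem 4.1

Let $\phi:\mathcal X\to\mathbb R$ be 1-Lipschitz and $M>0$. The predictors $h_\pm=\pm(M+\phi)e_1$ belong to $\mathcal H_0$. As $M\to\infty$,
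$$\tfrac12\big(|h_+(x)-y|+|h_-(x)-y|\big)-M\longrightarrow\phi(x).$$
The left side is dominated by $|\phi(x)|+|y|$, and its integral against $\mu$ is at most $D^+$. Hence $W_X\le D^+$.

For $h\in\mathcal H_0$, define $\mathcal S_h$ in the same way as $\mathcal T_h$. The Wasserstein distances along the path $\mathcal T,\mathcal T_h,\mathcal S_h,\mathcal S$ are at most $R_{\mathcal T}(h)$, $2W_X$ and $R_{\mathcal S}(h)$. Taking the infimum over $h$ gives $W\le2D^++R^*$.

For sharpness, put $y_0=(\gamma+R)e_1$ and
$$\mathcal T=\delta_{(0,0)},\qquad\mathcal S=\tfrac12\big(\delta_{(\gamma,y_0)}+\delta_{(-\gamma,-y_0)}\big).$$
Then $W=2\gamma+R$, and the predictor $x\mapsto xe_1$ shows that $R^*\le R$. Every $h\in\mathcal H_0$ satisfies
$$R_{\mathcal S}(h)\ge\tfrac12\big(|h(0)-y_0|+|h(0)+y_0|\big)-\gamma\ge R_{\mathcal T}(h)-\gamma.$$
So $D^+\le\gamma$. The inequality $W\le2D^++R^*$ forces both bounds to be equalities. ∎

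### C.2 Proof of Theorem 4.2

Choose $h_0\in\mathcal H_0$ with $R_{\mathcal T}(h_0)+R_{\mathcal S}(h_0)\le2R$. Projection onto the unit ball increases neither its risks nor its Lipschitz constant, so we may assume $|h_0|\le1$. The function $\Delta(x,y)=|y-h_0(x)|$ is 1-Lipschitz and is at most 2 on both supports. Also $\int\Delta\,d(\mathcal T+\mathcal S)\le2R$.

Fix a 1-Lipschitz $f$ on $\mathcal X\times\mathbb R^k$ and a number $\theta\in(0,1]$.

**Step 1 Splitting by Residual Size.** The function $x\mapsto f(x,h_0(x))$ is 2-Lipschitz. By Theorem 4.1, its integral against $\mu$ is at most $2D_s$. The remainder $\bar f(x,y)=f(x,y)-f(x,h_0(x))$ is 3-Lipschitz, and $|\bar f|\le\Delta$.

Let $r_j=2^jR$ for $0\le j\le n$, where $n$ is the first index with $r_n\ge2$. Thus $r_j<4$. With $\psi(a)=\min\{1,(2-a)_+\}$, define
$$\chi_0=\psi(\Delta/r_0),\qquad\chi_j=\psi(\Delta/r_j)-\psi(\Delta/r_{j-1})\ \ (j\ge1),\qquad f_j=\chi_j\bar f.$$
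Then $\bar f=\sum_jf_j$ on both supports. Each $\chi_j$ takes values in $[0,1]$, is $(2/r_j)$-Lipschitz, and vanishes when $\Delta\ge2r_j$. Hence $f_j$ has Lipschitz constant at most $3+2r_j\cdot2/r_j=7$. For $j\ge1$, it also vanishes when $\Delta\le r_j/2$.

**Step 2 Smoothing in the Label.** Put $\epsilon_j=\theta r_j/4$. We have $|f_j-f_j*\varphi_{\epsilon_j}|\le7\epsilon_j$, and for $j\ge1$ this difference vanishes when $\Delta<r_j/4$. Therefore
$$\sum_j|f_j-f_j*\varphi_{\epsilon_j}|\le\tfrac74\theta\Big(R+\sum_{j:\,r_j\le4\Delta}r_j\Big)\le\tfrac74\theta(R+8\Delta).$$
The integral of the right side against $\mathcal T+\mathcal S$ is at most $32\theta R$.

**Step 3 Bounding the Smoothed Pieces.** We shrink $h_0$ to free part of the Lipschitz budget. Put
$$g_j=(1-r_j/4)h_0,\qquad\kappa_j=s+r_j/4,\qquad F_j(x,z)=f_j(x,g_j(x)+z).$$
Then $g_j$ is $(1+s-\kappa_j)$-Lipschitz and $|g_j-h_0|\le r_j/4$. The function $F_j$ is 14-Lipschitz and vanishes for $|z|\ge3r_j$. Lemma B.3, applied to $F_j/14$, gives
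$$\Big|\int f_j*\varphi_{\epsilon_j}\,d\mu\Big|\le\frac{C\theta^{-k}D_s}{s+r_j}.$$
At most $1+\log_2(1+s/R)$ indices have $r_j<R+s$, and each contributes at most $1/(R+s)$ to $\sum_j(s+r_j)^{-1}$. The other indices contribute at most $2/(R+s)$ in total. So this sum is at most $4\Lambda$.

Combining the three steps and taking the supremum over $f$,
$$W\le2D_s+32\theta R+C\theta^{-k}\Lambda D_s.$$
If $0<\Lambda D_s\le R$, choose $\theta=(\Lambda D_s/R)^{1/(k+1)}$. If $D_s=0$, let $\theta\to0$. If $\Lambda D_s>R$, the minimum in the statement equals $R$, and Theorem 4.1 applies. ∎

### C.3 Proof of Theorem 4.3

Point masses at $(0,0)$ and $(\gamma e_1/2,0)$ have $R^*=0$, $D_s\le\gamma$ and $W=\gamma/2$. It remains to build a pair that achieves the second term, since we can then take the better of the two pairs.

**Step 1 Constructing the Domains.** Let $\mathcal R$ be the set of integer powers of 8 in $(R/24,\,(R+s)/3]$. All of them are at most 1. Their number $J$ and their minimum $r_-$ satisfy
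$$J\ge\tfrac16\log_2(2+s/R),\qquad R/24<r_-\le R/3.$$
Take $b$ and $U$ from Lemma B.5, with $N$ to be chosen. For $r\in\mathcal R$, put
$$b_r(z)=\frac{r_-}{Jr}\,r^{-k}b(z/r),\qquad\omega_r(x)=\cos(2\pi Nx_1/r).$$
Note that $N/r$ is an integer and that $\sum_r\|b_r\|_1\le1/2$.

In both domains, $X$ is uniform on $[0,1]^k$ and $Y=X+Z$. Given $X=x$, the law of $Z$ is
$$\sum_{r\in\mathcal R}\big(|b_r(z)|\pm\omega_r(x)b_r(z)\big)\,dz+\Big(1-\sum_{r\in\mathcal R}\|b_r\|_1\Big)\delta_0,$$
with the plus sign for $\mathcal T$ and the minus sign for $\mathcal S$. These are probability measures because $\int b=0$. In both domains, $|Y|\le\sqrt k+5$ and $\mathbb E|Z|\le5r_-$. The identity predictor therefore gives $R^*\le4R$.

**Step 2 Bounding the Wasserstein Distance.** Let
$$f(x,y)=\sum_{r\in\mathcal R}\frac rN\,\omega_r(x)\,b\Big(\frac{y-x}r\Big).$$
The summands are smooth, have gradients bounded by $C$, and are supported on the disjoint sets $\{r\le|y-x|\le5r\}$. So $f$ is $C$-Lipschitz. Since $\int\omega_r^2\,dx=1/2$,
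$$\int f\,d\mu=\frac{r_-}N\|b\|_2^2,\qquad\text{and hence}\qquad W\ge\frac{cR}N.\tag{2}$$

**Step 3 Bounding the Risk Difference.** Let $h\in\mathcal H_s$ and $u(x)=h(x)-x$. Integrating first over $z$, and then by parts in $x_1$, gives
$$\begin{aligned}R_{\mathcal T}(h)-R_{\mathcal S}(h)&=\frac{2r_-}J\sum_r\int\omega_r(x)\,U(u(x)/r)\,dx\\&=-\frac{r_-}{\pi JN}\sum_r\int\sin(2\pi Nx_1/r)\,\big\langle\nabla U(u/r),\partial_1u\big\rangle\,dx.\end{aligned}$$
The boundary terms vanish because $N/r$ is an integer. The scales $r$ are geometric and at most $R+s$, so Lemma B.5 yields
$$\sum_r|\nabla U(u/r)|\le CN^{-k}\min\Big\{1,\frac{(R+s)^2}{|u|^2}\Big\}.$$
By Lemma B.4,
$$\int\min\Big\{1,\frac{(R+s)^2}{|u|^2}\Big\}\|\nabla u\|\,dx\le\sum_{i\ge0}4^{1-i}\int_{\{|u|\le2^i(R+s)\}}\|\nabla u\|\,dx\le C(R+s).$$
It follows that
$$D_s\le\frac{CR(R+s)}{JN^{k+1}}\le\frac{CR}{\Lambda N^{k+1}}.\tag{3}$$

**Step 4 Choosing the Frequency.** Take $N=\lceil(R/(\Lambda\gamma))^{1/(k+1)}\rceil$. Then (2) and (3) give
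$$D_s\le C\gamma,\qquad W\ge c\min\big\{R,(R^k\Lambda\gamma)^{1/(k+1)}\big\}.$$
Finally, multiply both features and labels by a small constant depending only on $k$. This multiplies $W$ and our bounds on $D_s$ and $R^*$ by that constant. The features remain in $[0,1]^k$, the labels now lie in the unit ball, and $D_s\le\gamma$ and $R^*\le R$. ∎

## D MISSING PROOFS IN SECTION 5

### D.1 Proof of Theorem 5.1

(a) Write $\sigma=\sigma^+-\sigma^-$, normalized so that $\sigma^++\sigma^-$ has mass 1. For $x\ne x'$, put
$$\mathcal T=\delta_x\otimes\sigma^++\delta_{x'}\otimes\sigma^-,\qquad\mathcal S=\delta_x\otimes\sigma^-+\delta_{x'}\otimes\sigma^+.$$
These distributions differ. The risk difference of any $h$ is $\int\ell(h(x),y)\,d\sigma-\int\ell(h(x'),y)\,d\sigma=0$.

(b) Let $E\subseteq C(\mathcal Y)$ be the linear span of the functions
$$y\mapsto\int_\Theta\ell(t,y)\,\partial_ia(t)\,dt,\qquad a\in C_c^\infty(\Theta),\quad1\le i\le m.$$
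Suppose that a finite signed measure $\sigma$ annihilates $E$. The continuous function $t\mapsto\int\ell(t,y)\,d\sigma$ then has zero distributional gradient, so it is constant. Non-degeneracy gives $\sigma=0$. By the Hahn–Banach and Riesz theorems, $E$ is dense in $C(\mathcal Y)$.

Put $B=1+\operatorname{diam}\mathcal Y$. For each $\psi\in E$ there is a constant $C_\psi$, independent of $\mathcal X$ and $\mu$, such that
$$\Big|\int\phi(x)\psi(y)\,d\mu\Big|\le C_\psi D_0\tag{4}$$
for all 1-Lipschitz $\phi$ with $|\phi|\le B$. For a generator of $E$, this is Lemma B.1 with $A(x,t)=\phi(x)a(t)$, $g=0$, $\kappa=1$ and the constant weight $w=1+2B\|\partial_ia\|_\infty+2\|a\|_\infty$. The general case follows by linearity.

Choose a continuous partition of unity $\pi_1,\dots,\pi_n$ on $\mathcal Y$, with $\pi_j$ supported within distance $\eta/4$ of a point $y_j$. Choose $\psi_j\in E$ with $\|\psi_j-\pi_j\|_\infty\le\eta/(4nB)$. After subtracting a constant, any 1-Lipschitz $f$ satisfies $|f|\le B$, and then
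$$\Big|f(x,y)-\sum_jf(x,y_j)\psi_j(y)\Big|\le\eta/2.$$
By (4), $W\le\eta+D_0\sum_jC_{\psi_j}$. If $\mathcal Y$ is finite, then $E=C(\mathcal Y)$. Taking the $\psi_j$ to be the indicators of the labels removes the error term. ∎

### D.2 Proof of Theorem 5.2

The function $L(t)=\log\sum_je^{t_j}$ is 1-Lipschitz for the supremum norm. For an admissible $h$, it follows that
$$|\ell(h(x),y)-\ell(h(x'),y')|\le2\rho(x,x')+2\cdot\mathbf 1\{y\ne y'\}.$$
Hence $D^+_{\rm ce}\le2W$.

Conversely, let $f$ be 1-Lipschitz. The product space has diameter at most 2, so we may assume $|f|\le1$. The predictor with coordinates $h_y=-f(\cdot,y)$ is admissible, and $f(x,y)=\ell(h(x),y)-L(h(x))$. Since $L\circ h$ is 1-Lipschitz,
$$W\le D^+_{\rm ce}+W_X.\tag{5}$$

Let $n=\lfloor K/2\rfloor$. Let $v\in\mathbb R^K$ have $n$ entries equal to $1$, $n$ entries equal to $-1$, and any remaining entry equal to $0$. For every label $y$,
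$$\tfrac12\big[\ell(av,y)+\ell(-av,y)\big]=\Psi(a),\qquad\text{where }\Psi(a)=\log(2n\cosh a+K-2n).$$
On $[1/2,1]$ we have $\Psi'(a)\ge\frac23\tanh a\ge\frac14$. For a 1-Lipschitz $\phi:\mathcal X\to[0,1]$, the function
$$a(x)=\Psi^{-1}\big(\Psi(1/2)+\phi(x)/8\big)$$
therefore takes values in $[1/2,1]$ and is $\frac12$-Lipschitz. Averaging the risk differences of the admissible predictors $\pm a(\cdot)v$ gives $\frac18\int\phi\,d\mu\le D^+_{\rm ce}$.

Every 1-Lipschitz function on $\mathcal X$ takes values in $[0,1]$ after adding a constant. Thus $W_X\le8D^+_{\rm ce}$, and (5) gives $W\le9D^+_{\rm ce}$. ∎
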